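# On Light Items in Facets of the 0/1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite nonempty set $A$ of positive integers and an integer $k\ge 1$. We consider 0/1 knapsack polytopes with capacity $b$ in which every item is either *light*, with weight in $A$, or *heavy*, with weight in $(\frac{b}{k+1},\frac bk]$. For $A=\{1\}$ and $k\le 2$, Weismantel showed that the nontrivial facets need only the coefficients 0 and 1 on the light items.

We determine all pairs $(A,k)$ for which a finite list of light coefficients suffices: either $k=1$ and $A$ is a divisibility chain, or $k=2$ and $A=\{1\}$. For every other pair, any finite set of positive integers occurs, up to a common factor, among the coefficients that a single facet gives to light items of the same weight. The capacity and the number of items are polynomial in the encoding length of the set. For $A=\{1\}$ and $k\ge3$, the set of all light coefficients can even be prescribed exactly, though we prove no polynomial bound for this.

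**Keywords:** coefficients, divisibility, facets, knapsack polytope, universality

## 1 Introduction and Notation

The study of knapsack facets goes back to [B75], [HJP75] and [W75]; see [H20] for a survey. In the classical explicit families, the weight of an item almost determines its coefficient. A sequentially lifted minimal cover inequality gives one of two consecutive integers to all items of a given weight outside the cover ([BZ78]). A weight reduction inequality ([We97], (3.3)) gives at most three values to the items of one weight.

Weismantel [We97] introduced the polytopes $P^k$ in which every weight equals 1 or lies in $(\frac b{k+1},\frac bk]$, and described $P^1$ and $P^2$ completely. The coefficients of the heavy items in $P^2$ are intricate, but those of the unit items are always 0 or 1. Complete descriptions are also known for two distinct weights ([We96]), for divisible weights ([PW98]), and for one small weight together with items heavier than $b/2$ ([BJ25]).

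In this paper we ask how unequally a facet can treat identical light items when only $k$ heavy items fit. The answer is a dichotomy: the light coefficients are either small integers or can be prescribed at will. The second alternative holds as soon as one

- passes from $P^2$ to $P^3$,
- replaces the light weight 1 in $P^2$ by 2, or
- replaces the light weight 1 in $P^1$ by the two weights 2 and 3.

In these classes, no family of inequalities with boundedly many coefficients per weight can give a complete description. Nevertheless, enumeration solves the optimization problem in polynomial time.

Our main contribution is this second alternative. The first is due to Weismantel for $k=2$, and for $k=1$ it is a short extension of cases treated in [We97], [PW98] and [BJ25]. Universality theorems of a similar spirit are known for traveling salesman polytopes ([BS96]), three-way transportation polytopes ([DO06]) and disjunctions of three simplices ([QL26]). The idea of encoding linear equations in a face comes from that line of work. Knapsack facets with exponentially large coefficients appear in [CZ22], where the weights are exponentially large as well.

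Section 2 states the dichotomy and provides two tools. Section 3 treats $k\ge2$ and Section 4 treats $k=1$. The bounded cases are settled in the Appendix.

### Notation

Item $i$ has the positive integer weight $W(i)$. The knapsack polytope $P$ is the convex hull of the 0/1 vectors with $\sum_iW(i)x_i\le b$. For a vector $\tau$ we write $\tau(S)=\sum_{i\in S}\tau_i$. A *root* of an inequality is a 0/1 point of $P$ at which it is tight.

We denote by $\mathcal K(A,k)$ the class of knapsack polytopes with $b\ge(k+1)\max A$ and all weights in $A\cup(\frac b{k+1},\frac bk]$. They are full dimensional, and all facet defining inequalities other than $-x_i\le0$ have nonnegative coefficients. The set $A$ is a *chain* if each of its elements divides all larger ones.

For a set $L$ of items and $c\in\mathbb R^L$ let
$$g(r)=\max\{c(S)\mid S\subseteq L,\ W(S)\le r\},$$
with $g(r)=-\infty$ for $r<0$. A set attaining this maximum is *$r$-optimal*. A vector $c'$ *respects the ties* of $c$ if, for each $r$, all $r$-optimal sets have the same $c'$-value. We call $c$ *rigid* if only its multiples respect its ties.

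For a finite set $Z$ of positive integers put $\langle Z\rangle=\sum_{z\in Z}\log_2(z+1)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $A$ and $k$.

## 2 The Dichotomy and Two Tools

**Example 2.1.** The constraint
$$2x_1+2x_2+2x_3+3x_4+7x_5+9x_6+10x_7\le13$$
defines a polytope in $\mathcal K(\{2,3\},1)$, for which
$$2x_1+x_2+x_3+2x_4+2x_5+3x_6+4x_7\le6$$
is valid. Let $c^Tx=\gamma$ hold at all roots. The roots $\{1,7\},\{4,7\}$ give $c_1=c_4$. The roots $\{1,2,6\},\{1,3,6\}$ give $c_2=c_3$. The roots $\{1,2,3,5\},\{1,4,5\}$ give $c_4=c_2+c_3$. Together with the root $\{1,2,3,4\}$, they determine $(c,\gamma)$ up to a factor, so the inequality defines a facet. Each heavy item imposes one equation on the light coefficients.

**Theorem 2.2.** *Let $A$ be a finite nonempty set of positive integers and let $k\ge1$.*

*(i) Suppose that $k=1$ and $A$ is a chain, or that $k=2$ and $A=\{1\}$. Then every facet defining inequality of a polytope in $\mathcal K(A,k)$, other than $-x_i\le0$, can be scaled so that each light item $i$ has an integer coefficient between $0$ and $W(i)/\min A$.*

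*(ii) In all other cases there is $a\in A$ with the following property. For every finite nonempty set $Z$ of positive integers, some polytope in $\mathcal K(A,k)$ has a facet defining inequality in which, after scaling, every $z\in Z$ is the coefficient of an item of weight $a$. The capacity and the number of items are $O(\langle Z\rangle)$ if $k=1$, $O(\langle Z\rangle^2)$ if $k\ge2$ and $A\neq\{1\}$, and $O(\langle Z\rangle^4)$ otherwise.*

Our first tool turns equations into facets. Let $L$ be a set of items with weights in $A$ and let $0\ne c\in\mathbb R_+^L$. An *$h$-scheme* for $c$ is a finite set $V$ in which each $v$ has an integer *code* $u_v$, an integer *offset* $\rho_v$ and a real *price* $\pi_v$. A set $J\subseteq V$ is *balanced* if $|J|=h$ and $u(J)=0$. We require
$$g(\rho(J))\le\pi(J)\quad\text{for all balanced }J.\tag{$\star$}$$

A pair $(J,S)$ with $S\subseteq L$ is *tight* if $J$ is balanced, $W(S)\le\rho(J)$ and $c(S)=\pi(J)$. A vector $c'\in\mathbb R^L$ is *compatible* if there is $\pi'\in\mathbb R^V$ with $c'(S)=\pi'(J)$ for all tight pairs. The scheme *determines* $c$ if it has a tight pair and every compatible vector is a multiple of $c$.

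**Proposition 2.3.** *Suppose an $h$-scheme with $1\le h\le k$ determines $c$. Put $U=\max|u_v|$ and $R=\max A+\max|\rho_v|$. Then some $P\in\mathcal K(A,k)$, whose items include $L$, has a facet defining inequality with restriction $c$ to $L$. Here $b=O((U+1)R)$, and there are $|L|+|V|+O(b)$ items.*

**Proof.** Choose $a\in A$ and an integer $M>kR$. For the size bound take $M=kR+1$. Set
$$E=MU+R,\qquad \omega=(k+2+ka)E,\qquad b=k(\omega+aE).$$
Besides $L$, we use

- a set $D$ of $kE$ items of weight $a$,
- $k-h$ *fillers* of weight $\omega$,
- an item of weight $\omega+Mu_v-\rho_v$ for each $v\in V$.

The fillers and the items of $V$ are heavy, because $\omega+E\le b/k$ and $(k+1)(\omega-E)=b+E$. Also $b\ge(k+1)\max A$.

Let $Q$ be the face of $P$ on which $D$ and all fillers are packed and the number of packed heavy items has its maximal value $k$. Its vertices correspond to the pairs $J\subseteq V$, $S\subseteq L$ with
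$$|J|=h,\qquad W(S)\le\rho(J)-Mu(J).$$
As $M>|\rho(J)|$, the inequality $\sum_Vu_vx_v\le0$ is valid for $Q$. Where it is tight, $(\star)$ gives
$$\sum_{i\in L}c_ix_i-\sum_{v\in V}\pi_vx_v\le0.$$
Hence the tight pairs are the vertices of a nonempty face $F$ of $P$.

Add to the last inequality a large multiple of $\sum_Vu_vx_v\le0$, and then still larger multiples of the inequalities defining $Q$. The result is valid for $P$, is tight on $F$, and has restriction $c$ to $L$. It is therefore a positive combination of facet defining inequalities that are tight on $F$.

The restriction of each of these to $L$ is compatible. Indeed, the variables outside $L\cup V$ are constant on $F$, and a constant can be absorbed into $\pi'$ because $|J|=h$. So all these restrictions are multiples of $c$, and at least one is a positive multiple. ■

The second tool places a multiple of $Z$ in a short sequence with slowly varying steps, in the manner of a Whitney decomposition.

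**Lemma 2.4.** *Fix an integer $C\ge2$. For every finite nonempty set $Z$ of positive integers there are integers $0=\kappa_0<\dots<\kappa_K$ with $K=O_C(\langle Z\rangle)$ and steps $\delta_t=\kappa_t-\kappa_{t-1}$ such that*

*(a) $\delta_{t+1}/\delta_t\in\{\frac12,1,2\}$;*

*(b) $\delta_t\le\max\{1,\kappa_{t-1}/C\}$;*

*(c) for each $z\in Z$, the sequence contains all integers in $[Cz-C,Cz]$.*

**Proof.** Let $d(\kappa)$ be the distance from $\kappa$ to $Z_0=\{0\}\cup CZ$. Take for $\delta_t$ the largest power of two not exceeding $\max\{1,d(\kappa_{t-1})/C\}$, and stop at $C\max Z$. Then (b) holds. One step changes this maximum by at most half its value, which gives (a).

A step longer than 1 starts at distance at least $2C$ from $Z_0$ and covers at most half of that distance. So no step jumps over $Cz-C$, and from there to $Cz$ all steps equal 1. This gives (c).

Finally, $\delta_t\ge d(\kappa_{t-1})/(2C)$. Between neighbouring points of $Z_0$, therefore, only $O(C)$ terms have their distance in a given interval $[2^s,2^{s+1})$. The stretch ending at $Cz$ thus has $O(C\log(Cz))$ terms. ■

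We call such a sequence a *ladder* for $Z$.

## 3 Two or More Heavy Items

In this section all items of $L=\{1,\dots,m\}$ have the same weight $p\in A$, and $c_1\ge\dots\ge c_m\ge0$. Put $G(t)=\sum_{i\le\min\{t,m\}}c_i$ for $t\ge0$ and $G(t)=-\infty$ for $t<0$. Then $g(r)=G(\lfloor r/p\rfloor)$. We define $G'$ from $c'$ in the same way.

**Proposition 3.1.** *Let $p\ge2$, and let $c$ contain each term of a ladder with $C=2$ exactly twice. Then $c$ is determined by a 2-scheme with $|V|$, $U$ and $R$ in $O(m)$.*

**Proof.** The scheme is a disjoint union of gadgets, each with a left and a right side. The $l$-th gadget has code $l$ on the left and $-l$ on the right. Thus a balanced set consists of a left and a right element of one gadget.

For each $j=1,\dots,m$ take a gadget with one element per side, total offset $pj$ and total price $G(j)$. It forces all $pj$-optimal sets to have the same value under any compatible $c'$. Hence both copies of $\kappa_n$ receive the same value $\kappa_n'$, and $\kappa_0'=0$.

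Now fix $1\le n<K$. Put $\kappa=\kappa_n$ and $e=\max\{\delta_n,\delta_{n+1}\}$. By (b), $e\le\kappa$. Consider the run $c_{t+1},\dots,c_{t'}$ consisting of

- $e/\delta_{n+1}$ copies of $\kappa_{n+1}$,
- both copies of $\kappa$,
- $e/\delta_n$ copies of $\kappa_{n-1}$.

It exists by (a). Let $s$ be the position of the first copy of $\kappa$ and put $\Gamma=G(s)-\kappa s$. Then $G(j)\le\kappa j+\Gamma$ for all $j$, with equality for $j\in\{s-1,s\}$. Moreover, $G(j)=\kappa j+\Gamma-e$ for $j\in\{t,t'\}$. We add the following gadget.

| side | element | offset | price |
|---|---|---|---|
| left | $\alpha_i$, $\ t-s\le i\le t'-s$ | $-pi$ | $-\kappa i$ |
| left | $\alpha^*$ | $-1$ | $-e$ |
| right | $\beta_j$, $\ t\le j\le t'$ | $pj$ | $\kappa j+\Gamma$ |
| right | $\beta_j^*$, $\ j\in\{t,t'\}$ | $pj+1$ | $\kappa j+\Gamma$ |

To check $(\star)$ we distinguish three cases.

1. The sets $\{\alpha_i,\beta_j\}$ and $\{\alpha_i,\beta_j^*\}$ both leave room for $j-i$ items, because $p\ge2$. Their price is $\kappa(j-i)+\Gamma\ge G(j-i)$, with equality for $j-i\in\{s-1,s\}$.
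2. The set $\{\alpha^*,\beta_j^*\}$ leaves room for $j$ items and has price $G(j)$.
3. The set $\{\alpha^*,\beta_j\}$ leaves room for $j-1$ items. Since $e\le\kappa$, its price is at least $\kappa(j-1)+\Gamma\ge G(j-1)$.

Let $c'$ be compatible, with prices $\pi'$. Pairing $\beta_{i+s}$ with $\alpha_i$ and with $\alpha_{i+1}$ gives $\pi'(\alpha_i)-\pi'(\alpha_{i+1})=c_s'$. Pairing $\beta_j^*$ with $\alpha_{j-s}$ then gives
$$\pi'(\beta_{t'}^*)-\pi'(\beta_t^*)=(t'-t)c_s'.$$
Pairing $\beta_j^*$ with $\alpha^*$ shows that the same difference equals $G'(t')-G'(t)$. So the $c'$-average of the run is $\kappa_n'$, which means
$$\frac{\kappa_{n+1}'-\kappa_n'}{\delta_{n+1}}=\frac{\kappa_n'-\kappa_{n-1}'}{\delta_n}.\tag{1}$$
These equations and $\kappa_0'=0$ make $c'$ a multiple of $c$. There are $O(m)$ gadgets, each of bounded size and with offsets in $O(m)$. ■

For $p=1$ the first case fails, as it must by Theorem 2.2 (i). With a third heavy item, however, any homogeneous integer equation satisfied by $c$ can be imposed.

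**Proposition 3.2.** *Let $p\ge1$. Suppose $c\ne0$ spans the solution space of a nonempty system of nonzero homogeneous linear equations with integer coefficients. Let $\sigma$ be the sum of the absolute values of all these coefficients. Then $c$ is determined by a 3-scheme with $|V|=O(\sigma)$, $U=O(\sigma^3)$ and $R=O(m+\sigma)$. Every balanced set $J$ has $\rho(J)\ge0$, and some tight pair has $S=\emptyset$.*

**Proof.** Consider one equation $\sum_in_ic_i=0$. Put $n^+=\sum_i\max\{n_i,0\}$ and $n^-=\sum_i\max\{-n_i,0\}$. Form a cyclic list of pairs $(t_l,t_l')$, $l=1,\dots,\ell$, consisting of

- $n_i$ copies of $(i-1,i)$ whenever $n_i>0$,
- $-n_i$ copies of $(i,i-1)$ whenever $n_i<0$,
- the pairs $(m+n^+,m+n^-)$ and $(0,0)$.

Then $\sum_l(t_l'-t_l)=0$ and $\sum_l(G(t_l')-G(t_l))=\sum_in_ic_i=0$.

For each entry $l$ introduce three elements $\alpha_l,\beta_l,\gamma_l$ with
$$\rho(\alpha_l)=p\sum_{j<l}(t_j'-t_j),\qquad\rho(\beta_l)=0,\qquad\rho(\gamma_l)=pt_l-\rho(\alpha_l),$$
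$$\pi(\alpha_l)=\sum_{j<l}\bigl(G(t_j')-G(t_j)\bigr),\qquad\pi(\beta_l)=0,\qquad\pi(\gamma_l)=G(t_l)-\pi(\alpha_l).$$
With indices modulo $\ell$, the set $J_l=\{\alpha_l,\beta_{l+1},\gamma_l\}$ has offset $pt_l$ and price $G(t_l)$. The set $J_l'=\{\alpha_{l+1},\beta_l,\gamma_l\}$ has offset $pt_l'$ and price $G(t_l')$.

We use a standard Sidon set to make these the only balanced sets. Number the entries of the lists of all equations $1,\dots,n$. If entry $l$ has number $j$, put $s(l)=3n^3+2nj^2+j$. A sum of two such values determines $j+j'$ and $j^2+j'^2$, hence the unordered pair $j,j'$. Define
$$u(\alpha_l)=3s(l),\qquad u(\beta_l)=3s(l)+1,\qquad u(\gamma_l)=-3s(l)-3s(l+1)-1.$$
Since $3n^3<s(l)\le6n^3$, a balanced set contains exactly one element of type $\gamma$, say $\gamma_l$. Reduction modulo 3 shows that the other two are an $\alpha$ and a $\beta$. By the Sidon property the set is $J_l$ or $J_l'$. Thus $(\star)$ holds with equality.

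The sets $J_l$ of one list partition its elements, and so do the sets $J_l'$. A compatible $c'$ therefore satisfies $\sum_lG'(t_l)=\sum_lG'(t_l')$, that is, $\sum_in_ic_i'=0$. Hence it is a multiple of $c$. The size bounds follow from $n\le3\sigma$, and the entry $(0,0)$ supplies a tight pair with $S=\emptyset$. ■

**Proof of Theorem 2.2 (ii) for $k\ge2$.** Take a ladder for $Z$ with $C=2$, and let $c$ contain each term twice. Then $m=O(\langle Z\rangle)$, and $c$ contains $2z$ for all $z\in Z$.

If $A$ contains some $p\ge2$, apply Propositions 3.1 and 2.3. Otherwise $A=\{1\}$ and $k\ge3$. Up to a factor, $c$ is determined by $c_m=0$, the equality of copies, and the equations (1). By (a), these can be written with $\sigma=O(m)$. Apply Propositions 3.2 and 2.3. ■

So far the facet has further light coefficients, coming from the ladder and from the set $D$. For Weismantel's polytopes $P^k$ with $k\ge3$ they can be avoided.

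**Theorem 3.3.** *Let $k\ge3$ and let $Z$ be a finite nonempty set of positive integers. Some polytope in $\mathcal K(\{1\},k)$ has a facet defining inequality whose set of coefficients on the items of weight 1 is exactly $Z$.*

**Proof.** Let $c_1=c_2>c_3>\dots>c_m$ list $Z$, with its maximum repeated. Apply Proposition 3.2 to the equations $c_ic_1'-c_1c_i'=0$, $i=2,\dots,m$, in the unknown $c'$. Put $\lambda=c(L)+3\max|\pi_v|$. Carry out the construction of Proposition 2.3 with $M$ so large that $c_1(M-kR)\ge2\lambda$.

We claim that
$$c_1x(D)+\sum_{i\in L}c_ix_i+\sum_{v\in V}(\lambda u_v-\pi_v)x_v\le c_1|D|\tag{2}$$
is valid on the face where all fillers and three items of $V$ are packed. Let $J$ be the set of these three. At most $|D|+\rho(J)-Mu(J)$ unit items fit, so they contribute at most

- $c_1|D|+g(\rho(J))$ if $u(J)=0$,
- $c_1|D|+c(L)$ if $u(J)<0$,
- $c_1|D|-2\lambda u(J)$ if $u(J)>0$.

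In each case (2) follows, by $(\star)$ or by the choice of $\lambda$.

The inequalities defining this face involve only heavy items. Adding large multiples of them to (2) gives an inequality that is valid for $P$ and tight on $F$. Write it as a positive combination of facet defining inequalities tight on $F$.

At a vertex of $F$ with $S=\emptyset$, any item of $D$ can be replaced by item 1. So in each of these facets, every item of $D$ has a coefficient at least that of item 1. Equality holds in the combination, hence in each facet. As before, one of the facets restricts to a positive multiple of $c$ on $L$. ■

## 4 One Heavy Item

For $k=1$ the equations must come from ties among the light items themselves, as in Example 2.1.

**Proposition 4.1.** *Fix coprime integers $2\le p<q$. For every finite nonempty set $Z$ of positive integers there are $O_{p,q}(\langle Z\rangle)$ items of weights $p$ and $q$ and a rigid vector $c\ge0$ on them with the following property: for each $z\in Z$, some item of weight $p$ has value $6p^2qz$.*

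**Proof.** Put $C=6pq$ and take a ladder for $Z$. Set $\zeta_t=pq\kappa_t$, and call $[\zeta_{t-1},\zeta_t]$ the $t$-th *layer*.

*Step 1: two interlocking grids.* Let $X$ consist of the points $\zeta_{t-1}+jq\delta_t$ with $1\le t\le K$ and $0\le j\le p$. Let $Y$ consist of

- $\zeta_0$ and $\zeta_K$,
- the points $\zeta_{t-1}+jp\delta_t$ with $1\le t\le K$ and $1\le j\le q-1$,
- for $1\le t<K$, two *junction points*: $\zeta_t-\delta_{t+1}$ and $\zeta_t+(p-1)\delta_{t+1}$ if $\delta_t\le\delta_{t+1}$, and $\zeta_t-(p-1)\delta_t$ and $\zeta_t+\delta_t$ otherwise.

By (a), the junction points lie in $[\zeta_t-p\delta_t,\ \zeta_t+p\delta_{t+1}]$.

A *gap* of $X$ or $Y$ is the closed interval between two neighbouring points. Divide each gap of $X$ into $q$ equal parts and each gap of $Y$ into $p$ equal parts. Let $\bar X$ and $\bar Y$ be the sets of division points, including endpoints. Thus $\bar X$ consists of the points $\zeta_{t-1}+j\delta_t$ with $0\le j\le pq$. We make two observations.

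(O1) $Y\subseteq\bar X$.

(O2) Every $\xi\in X\setminus\{\zeta_0,\zeta_K\}$ lies in the interior of a gap of $Y$ that contains no other point of $X$ and whose $p+1$ division points belong to $\bar X$.

Observation (O1) follows from (a). For $\xi=\zeta_t$, the gap in (O2) is the one between the junction points. Its parts have length $\max\{\delta_t,\delta_{t+1}\}$, and $\zeta_t$ is one of its division points. Otherwise $\xi=\zeta_{t-1}+jq\delta_t$ with $1\le j<p$. By coprimality, $ip<jq<(i+1)p$ for some $1\le i\le q-2$. The gap from $\zeta_{t-1}+ip\delta_t$ to $\zeta_{t-1}+(i+1)p\delta_t$ is as required, since $p<q$.

For each $\xi\in X$ take a *bundle* of $q$ items of weight $p$ and value $c_i^0=\xi/q$. For each $\xi\in Y$ take a bundle of $p$ items of weight $q$ and value $c_i^0=\xi/p$. Each bundle has weight $pq$ and value $\xi$, and all values $c_i^0$ lie in $\frac1p\mathbb Z$. Let $L$ be the set of these items. Put $n=|X|+|Y|=O(K)$ and $T=W(L)=npq$.

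*Step 2: the vector $c$.* Call $r$ *attainable* if $r=W(S)$ for some $S\subseteq L$, and let $f(r)$ be the largest $c^0$-value of such a set. We show that all integers in $[pq,T-pq]$ are attainable and that
$$f(r)-f(r-1)\ge-C\qquad\text{for }pq<r\le T-pq.\tag{3}$$

Sort the bundles by nonincreasing value, with the $Y$-bundle first in case of a tie. Write $r=jpq+r_0$ with $0\le r_0<pq$. By coprimality, $r_0=p\sigma+q\tau$ for integers $0\le\sigma<q$ and $|\tau|<p$. Start from the union $S_j$ of the first $j$ bundles and modify it as follows.

- Add $\sigma$ items of the first unused $X$-bundle.
- If $\tau>0$, add $\tau$ items of the first unused $Y$-bundle.
- If $\tau<0$, remove $|\tau|$ items of the last used $Y$-bundle.

If $r_0=0$, nothing changes. Otherwise $1\le j\le n-2$, so these bundles exist. The resulting set has weight $r$.

Let the $j$-th bundle have value $pq\lambda$, lying in layer $t$. Then $S_j$ maximizes $c^0(S)-\lambda W(S)$ over all $S\subseteq L$. Denote the maximum by $\Sigma$. Both $X$ and $Y$ meet the interior of every layer, so the modified bundles have values in the layers $t-1,t,t+1$. By (a), every item added or removed satisfies $|c_i^0-\lambda W(i)|\le3\delta_tW(i)$. These items weigh less than $2pq$ in total. Hence
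$$f(r)\ge\lambda r+\Sigma-C\delta_t,\qquad f(r-1)\le\lambda(r-1)+\Sigma.$$
The difference is at least $\kappa_{t-1}-C\delta_t$, and (b) gives (3).

For attainable $r\le pq$, a set of weight $r$ can be chosen inside the two bundles of value $\zeta_K$, so $f(r)=\kappa_Kr$. For attainable $r\ge T-pq$, its complement can be chosen inside the two bundles of value 0, so $f(r)=c^0(L)$.

Let $-\mu$ be the least slope of $f$ between consecutive attainable weights. By the above, $0\le\mu\le C$ and $p\mu\in\mathbb Z$. Define
$$c_i=c_i^0+\mu W(i).$$
The function $f(r)+\mu r$ is nondecreasing on the attainable weights and takes the same value at two of them. This has two consequences for $c$.

(O3) A set that maximizes $c^0$ among the sets of its own weight $r$ is $r$-optimal.

(O4) For some $r$ there are two $r$-optimal sets of different weights.

Let $z\in Z$. By (c), the vector $c^0$ takes every integer value in $[pCz-pC,\,pCz]$ on the items of weight $p$. One of these is $pCz-p\mu$, so $c$ takes the value $pCz=6p^2qz$.

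*Step 3: rigidity.* Let $c'$ respect the ties of $c$. Consider one item from a bundle of value $\xi$, together with all bundles of larger value. This set maximizes $c^0(S)-\frac{\xi}{pq}W(S)$, so (O3) applies to it. As the item was arbitrary, $c'$ is constant on each bundle.

Let $\varphi(\xi)$ and $\psi(\xi)$ be the $c'$-values of the bundles belonging to $\xi\in X$ and $\xi\in Y$, respectively. Extend $\varphi$ and $\psi$ affinely over the gaps of $X$ and $Y$. We claim that
$$\varphi(\xi)=\psi(\xi)\qquad\text{for all }\xi\in\bar X\cap\bar Y.\tag{4}$$

Sort the items of each weight by nonincreasing value. Since $\xi\in\bar X$, some $q$ consecutive items of weight $p$, in positions $s+1,\dots,s+q$, have total $c^0$-value $\xi$ and total $c'$-value $\varphi(\xi)$. Likewise, some $p$ consecutive items of weight $q$, in positions $s'+1,\dots,s'+p$, have totals $\xi$ and $\psi(\xi)$.

For every integer $i$ for which this makes sense, let $S^i$ consist of the first $s+iq$ items of weight $p$ and the first $s'+p-ip$ items of weight $q$. All $S^i$ have the same weight. By coprimality, any set of this weight has the same numbers of items of both kinds as some $S^i$, and hence no larger $c^0$-value than that $S^i$.

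Now $c^0(S^i)$ is concave in $i$ and $c^0(S^0)=c^0(S^1)$, so the maximum is attained at $i=0$ and $i=1$. By (O3) we get $c'(S^0)=c'(S^1)$, which is (4).

Consider a gap as in (O2). On it, $\varphi$ has at most one breakpoint and is therefore convex or concave. By (4) it agrees with the affine function $\psi$ at $p+1\ge3$ points, including both endpoints. So $\varphi$ is affine on this gap. It follows that $\varphi$ is affine on $[\zeta_0,\zeta_K]$.

By (O1) and (4), $\psi=\varphi$ on $Y$. Consequently $c_i'=\eta c_i+\theta W(i)$ for all $i$, with constants $\eta$ and $\theta$. Finally, (O4) forces $\theta=0$. ■

**Proof of Theorem 2.2 (ii) for $k=1$.** Choose $a<a'$ in $A$ with $a\nmid a'$. Dividing them by their greatest common divisor gives coprime integers $2\le p<q$. Take $c$ from Proposition 4.1 and restore the weights $a$ and $a'$. This does not affect rigidity.

Form the 1-scheme that has, for each $r=0,\dots,W(L)$, an element with code 0, offset $r$ and price $g(r)$. Its compatible vectors are those that respect the ties of $c$, so it determines $c$. Apply Proposition 2.3 with $U=0$ and $R=O(\langle Z\rangle)$, and divide the facet by $6p^2q$. ■

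The linear size bound yields a second form of the dichotomy.

**Corollary 4.2.** *Fix $A$. Count the facets of a polytope in $\mathcal K(A,1)$ up to permutations of items of equal weight. The maximum of this count over polytopes with at most $n$ items is polynomial in $n$ if $A$ is a chain, and is $2^{\Omega(n)}$ otherwise.*

**Proof.** Let $A$ be a chain. At most $n+1$ facets are nonnegativity constraints or involve only heavy items. Every other facet is determined by its light coefficients (see the Appendix), and these come from a fixed finite set. This gives the polynomial bound.

Otherwise apply the construction to $Z=\{1,z\}$ for all $z\le2^t$. The capacities are $O(t)$, so one capacity $b$ serves $\Omega(2^t/t)$ values of $z$. Each instance has $O(t)$ light items and pairwise distinct heavy weights. Hence those with capacity $b$ all arise by deleting items from one instance with $O(t)$ items. By sequential lifting ([P75]), their facets extend to facets of this instance. A single facet displays only $O(t^2)$ ratios of coefficients, so there are $\Omega(2^t/t^3)$ inequivalent facets. ■

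## Conclusions

The coefficients 0 and 1 on the unit items of $P^1$ and $P^2$ are exceptional. With one heavy item, bounded light coefficients survive exactly for divisible light weights. With two they survive only for weight 1, and with three or more they never do. There is no intermediate behaviour: once a finite list fails, every finite pattern of positive rational ratios occurs.

We do not know which sets can be the *entire* set of light coefficients of a facet in the unbounded cases with $k\le2$. Nor do we know whether the exponents 2 and 4 in Theorem 2.2 (ii) can be lowered to 1.

## Appendix

**Proof of Theorem 2.2 (i).** Theorem 2.5 of [We97] describes $P^2$ by the nonnegativity constraints and by inequalities whose coefficients on the unit items are 0 or 1. This settles $k=2$, $A=\{1\}$.

Let $k=1$ and let $A=\{a_1<\dots<a_m\}$ be a chain. Let $L$ and $H$ be the sets of light and heavy items. Consider a facet defining inequality
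$$\sum_{i\in L}c_ix_i+\sum_{j\in H}d_jx_j\le\gamma$$
with $c\ge0$. We may assume $c\ne0$. Then the facet lies in none of the hyperplanes $x_j=0$ $(j\in H)$ and $x(H)=1$. It follows that
$$\gamma=g(b),\qquad d_j=g(b)-g(b-W(j)).$$
If $c'$ respects the ties of $c$, let $g'(r)$ be the common $c'$-value of the $r$-optimal sets. The same formulas with $c'$ and $g'$ give an equation satisfied by all roots. Hence $c$ is rigid.

Let $L_l$ be the set of items of weight at most $a_l$, with $L_0=\emptyset$. Let $g_l$ be the value function of $c$ on $L_l$. For integers $r\ge0$ put
$$\Delta_l(r)=g_{l-1}(r+a_l)-g_{l-1}(r).$$

*Claim 1. For every real vector $c$, the function $\Delta_l$ is nonincreasing.*

Let $r\le r'$. In $L_{l-1}$ take an $r$-optimal set $S$ and an $(r'+a_l)$-optimal set $S'$. Fill each to its capacity with its own dummy items of weight 1 and value 0. Then $W(S'\setminus S)\ge a_l$. List $S'\setminus S$ by nonincreasing weight. Each weight divides $a_l$ and the preceding partial sum, so some partial sum equals $a_l$. Moving these items from $S'$ to $S$ shows
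$$g_{l-1}(r)+g_{l-1}(r'+a_l)\le g_{l-1}(r+a_l)+g_{l-1}(r'),$$
which is the claim.

Call a number *free at level $l$* if it is the coefficient of an item of weight $a_l$ but is not a value of $\Delta_l$.

*Claim 2. A vector $c'$ that respects the ties of $c$ on $L_{l-1}$ extends to one that does so on $L_l$. For each free number at level $l$, the common $c'$-value of the corresponding items may be chosen arbitrarily.*

Define $g_{l-1}'$ as above, and $\Delta_l'$ from it. For small $|\varepsilon|$, the value function of $c+\varepsilon c'$ on $L_{l-1}$ is $g_{l-1}+\varepsilon g_{l-1}'$. By Claim 1, $\Delta_l+\varepsilon\Delta_l'$ is nonincreasing for both signs of $\varepsilon$. So $\Delta_l(r)=\Delta_l(r')$ implies $\Delta_l'(r)=\Delta_l'(r')$. We may therefore set $c_i'=\Delta_l'(r)$ for each item $i$ of weight $a_l$ with $c_i=\Delta_l(r)$. The remaining items of this weight receive the chosen values.

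Let $e_1\ge e_2\ge\dots$ be the coefficients of the items of weight $a_l$. An $r$-optimal subset of $L_l$ consists of $t$ best items of this weight and an $(r-ta_l)$-optimal subset of $L_{l-1}$. Both the $c$-value and the $c'$-value of a set of this form depend only on $t$.

Passing from $t-1$ to $t$ changes the $c$-value by $e_t-\Delta_l(r-ta_l)$, which is nonincreasing in $t$. So the optimal $t$ form an interval within which these changes vanish. By construction, the changes of the $c'$-value vanish there too. This proves Claim 2.

Let $l_0$ be the first level with a positive coefficient, and let $e$ be such a coefficient. As $\Delta_{l_0}=0$, the number $e$ is free at level $l_0$, and no lower level has a free number.

Suppose there is a second free number at level $l=l_0$, or any free number at a level $l>l_0$. Start with $c'=0$ on $L_{l-1}$, give that number the value 1 and all other free numbers the value 0, and extend $c'$ to $L$ by Claim 2. Then $c'\ne0$, but $c'$ vanishes on the items of weight $a_{l_0}$ with coefficient $e$. This contradicts rigidity.

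Scale the inequality so that $e=1$. The coefficients at level $l_0$ are then 0 or 1, and those at each level $l>l_0$ are values of $\Delta_l$. By induction on $l$, the latter are integers between 0 and
$$\Delta_l(0)=g_{l-1}(a_l)\le a_l/a_{l_0}.\qquad\blacksquare$$
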